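# The Achievable Regret Vectors of Communicating Markov Decision Processes under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent controls an unknown Markov decision process for $T$ steps, without resets, and must keep $M$ average costs below given thresholds. Singh, Gupta and Shroff bounded the expected reward regret and the $M$ expected cost regrets by $\tilde O(T^{2/3})$, and asked which regret vectors are achievable in communicating processes. Later work reached $\tilde O(\sqrt T)$.

We answer their question up to universal constants, for horizons above a polynomial in the diameter $D$ and the numbers $S,A$ of states and actions. Let $U=\sqrt{DSAT}$. If the constraints are only known to be feasible, the least reward regret is $\Theta(U)$, and the least cost regret compatible with a reward regret $R$ is $\Theta\big(U\sqrt{\log(e+T/R)}\big)$. The upper bounds do not depend on $M$. We also determine the trade-off when the constraints can be met with a known margin $\sigma$. In that case, nonpositive expected cost regret costs a reward regret of $\Theta(U/\sigma)$.

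## I. Introduction

A wireless node that saves power subject to a bound on its mean queue length solves a constrained Markov decision process (CMDP) [2]. If the channel statistics are unknown, the node must learn them while it transmits. It then loses reward, and it may also overspend its budgets. Singh, Gupta and Shroff [1] collect these losses in a *regret vector*, with one component for the reward and one for each cost.

The main theorem of [1] concerns feasible unichain CMDPs. It bounds every expected component by $\tilde O(T_MT^{2/3})$ plus further terms, where $T_M$ is the largest expected hitting time over all policies. The conclusion of [1] asks for the set of achievable regret vectors when the process is only communicating.

This paper describes that set. Logarithmic factors cannot be ignored in doing so: the cost regrets necessarily carry a factor $\sqrt{\log T}$ that the reward regret avoids.

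## II. Previous Works and Our Contributions

*Unconstrained MDPs:* Jaksch, Ortner and Auer [3] introduced UCRL2 and proved an $\Omega(\sqrt{DSAT})$ lower bound. The algorithms of [4]–[6] match it up to logarithms. For episodic MDPs and long horizons, the logarithms were removed in [7].

*Average-reward CMDPs:* Chen, Jain and Luo [8] obtain $\tilde O(\sqrt T)$ reward regret and $\tilde O(1)$ cost regret in ergodic CMDPs with a known margin. For weakly communicating CMDPs they obtain $\tilde O(T^{2/3})$ efficiently and $\tilde O(\sqrt T)$ inefficiently; see also [10]. Yu, Bae and Lee [11] reach $\tilde O(\sqrt T)$ efficiently. They assume one constraint and a known margin, and their bounds scale as $S^2A\sqrt T$ times logarithms and powers of bias spans. Provodin et al. [9] bound the Bayesian regret in communicating CMDPs by $\tilde O(DS\sqrt{AT})$.

*Trade-offs between reward and cost:* In a single-state episodic problem with margin $\sigma$, violation $o(\sqrt T)$ forces regret $\Omega(\sqrt T/\sigma)$ [12]. In online convex optimization without a margin, regret $O(\sqrt T)$ is compatible with violation $O(\sqrt T\log T)$ [13], [14].

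With $U=\sqrt{DSAT}$, our contributions are the following.

1. Assuming only feasibility and a finite diameter, we obtain reward regret $O(U)+\beta T$ and cost regrets $O(U\sqrt{\log(e/\beta)})$, for any chosen $\beta\in[1/T,1]$ (Theorem 1). The algorithm does not know $D$.
2. With a known margin $\sigma$, the term $\beta T$ becomes $O(\beta U/\sigma)$, and the cost regrets can be made negative (Theorem 2).
3. We prove matching lower bounds on the whole trade-off (Theorem 3 and Corollary 1). In particular, without a margin no algorithm has all components $O(\sqrt T)$.

Our upper bounds hold in expectation, as in [1], and need a long horizon. They do not replace the high-probability results of [8], [11] for weakly communicating models.

### A. The approach and its sources

An optimal occupation measure of a communicating CMDP may mix several recurrent classes, so that no single stationary policy realizes it (cf. [15]). We therefore separate a *planner*, which behaves as if it had a simulator, from a *controller*, which collects the planner's samples along the real trajectory. A related separation appears in [16].

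The planner runs a primal–dual method on the linear program, as in [17], [18]. It uses Tsallis-entropy mirror descent [19], [20] and online gradient descent [21], over the confidence polytope of [1], [22]. Three further ingredients give the sharp rates.

- Both regularizers are centered at one optimal design, in the sense of [23], over the occupation polytope.
- The penalty on flow imbalance is set by a betting rule, in the spirit of [24] and of the exponential potentials in [13], [14].
- The controller fills the planner's orders with few detours, however slowly the process mixes.

The lower bound uses the two-state gadget and the tree of [3]. Its three-point inequality is akin to the constrained risk inequality of [25].

## III. Preliminaries

The state set $\mathcal S$ and the action set $\mathcal A$ have sizes $S,A\ge2$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $K=SA$, and write $s(x)$ for the state of the pair $x$. The transition kernel $p(x,s')$ is unknown. The reward $r$, the costs $c_1,\dots,c_M$ and the thresholds $c_i^{ub}$ are known and take values in $[-1,1]$.

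**Definition 1 (Diameter).** The diameter $D(q)$ of a kernel $q$ is the maximum, over $s\ne s'$, of the least expected time in which a policy reaches $s'$ from $s$.

### A. Notation

We write $|m|$ for the mass of a nonnegative vector, $\mathrm{sp}(h)=\max h-\min h$, and $\|h\|_\Sigma^2=h^\top\Sigma h$. The vectors $e_s$ form the standard basis of $\mathbb R^{\mathcal S}$. The symbols $c,C,O(\cdot)$ involve only universal constants. We put $\iota=54\log T$ and

$$(B_qh)(x)=\sum_{s'}q(x,s')h(s')-h(s(x)).$$

Thus $B_q^\top m$ is the net inflow to each state when each pair $x$ is played $m_x$ times.

Two elementary inequalities are used throughout. If $v$ sums to zero, then $|\langle v,h\rangle|\le\frac12\|v\|_1\mathrm{sp}(h)$. For nonnegative $a_j,b_j$,

$$\Big(\sqrt{\textstyle\sum_j a_j}-\sqrt{\textstyle\sum_j b_j}\Big)^2\le\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2. \tag{1}$$

### B. Constrained MDPs

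Let $\mathcal M(q)=\{\mu\ge0:|\mu|=1,\ B_q^\top\mu=0\}$ be the set of occupation measures. The benchmark is

$$r^\star=\max\big\{\langle\mu,r\rangle:\ \mu\in\mathcal M(p),\ \langle\mu,c_i\rangle\le c_i^{ub}\text{ for all }i\big\}, \tag{2}$$

and $\mu^\star$ denotes a maximizer. This is the linear program used in [1]. Its value is at least the reward rate of every policy that meets the constraints.

**Lemma 1.** $D(q)=\sup\{\mathrm{sp}(h):B_qh\le1\}$.

*Proof.* If $B_qh\le1$, then $h(s_t)-t$ is a supermartingale under every policy. Optional stopping gives $h(s')-h(s)\le D(q)$.

Conversely, if $D(q)<\infty$, let $\tau_z(s)$ be the least expected time to hit $z$ from $s$. Bellman's equation gives $B_q(-\tau_z)\le1$, and $\max_z\mathrm{sp}(\tau_z)=D(q)$. If $D(q)=\infty$, some nonempty proper set of states is closed under all actions. Every negative multiple $h$ of its indicator satisfies $B_qh\le0$. ∎

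### C. Learning algorithms and regret vector

A learning algorithm chooses each action from the observed history and may know $T$. As in [1], its regrets are

$$\Delta^{(R)}=Tr^\star-\sum_{t=1}^Tr(s_t,a_t),\qquad \Delta^{(i)}=\sum_{t=1}^Tc_i(s_t,a_t)-Tc_i^{ub}.$$

## IV. PF-CMDP: A Learning Algorithm for CMDPs

The algorithm ("plan and fill") has a parameter $\beta\in[1/T,1]$. Put $\ell=\lceil\log_2(4/\beta)\rceil$ and $T'=\lceil T/2\rceil$. We speak of *steps* of the real process and *rounds* of the planner.

*Pilot:* For each pair $x$ in turn, run UCRL2 afresh, with confidence parameter $T^{-2}$ and with the indicator of $x$ as reward. End the run when it has played $x$ exactly $\lceil T^{1/3}\rceil$ times. Let $\bar p(x,\cdot)$ be the empirical law of these transitions, and let $\bar D=D(\bar p)$.

A *trip to $z$* follows, until $z$ is reached, a stationary policy that minimizes the expected hitting time of $z$ under $\bar p$.

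*Price of imbalance:* Let $\mathcal H=\{h\in[0,\bar D]^{\mathcal S}:B_{\bar p}h\le1\}$. For a vector $v$ that sums to zero, put

$$\psi(v)=\max_{h\in\mathcal H}\langle -v,h\rangle=\min\{|y|:y\ge0,\ B_{\bar p}^\top y=-v\}. \tag{3}$$

The equality follows from Lemma 1 and linear programming duality. The function $\psi$ is sublinear, and $0\le\psi(v)\le\bar D\|v\|_1/2$.

*Design:* Let

$$\Gamma_x=\sum_{s'}\bar p(x,s')(e_{s'}-e_{s(x)})(e_{s'}-e_{s(x)})^\top,\qquad \Sigma(\mu)=\frac{I}{S\bar D}+\sum_x\mu_x\Gamma_x .$$

Let $\nu$ maximize $\sum_x\log\mu_x+\log\det\Sigma(\mu)$ over $\mathcal M(\bar p)$. If $\bar D<\infty$, the uniform policy has a positive occupation measure, so $\nu>0$. Put $\Sigma=\Sigma(\nu)$ and

$$\Phi(\mu',\mu)=\sum_x\frac{(\sqrt{\mu'_x}-\sqrt{\mu_x})^2}{\sqrt{\mu_x\nu_x}}.$$

This is the Bregman divergence of $\mu\mapsto-2\sum_x\sqrt{\mu_x/\nu_x}$. A probability vector $\mu$ is called *nearly stationary* if $\|B_{\bar p}^\top\mu\|_1\le1/\bar D$.

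*Planner:* In round $t\le T'$ the planner queries a pair $x_t$ and receives a next state $s_t^+$. Put $g_t=e_{s_t^+}-e_{s(x_t)}$. Let $N_t(x)$ count the queries of $x$ in rounds $1,\dots,t$. Let $\hat p_t$ be the empirical kernel of the answers, taken uniform at unqueried pairs.

The confidence set $\mathcal C_t$ consists of the kernels $q$ with

$$\big|\sqrt{q(x,s')}-\sqrt{\hat p_{t-1}(x,s')}\big|\le\sqrt{\iota/(N_{t-1}(x)\vee1)}\quad\text{for all }x,s'.$$

Let $\mathcal K_t$ be the set of nearly stationary $\mu\in\bigcup_{q\in\mathcal C_t}\mathcal M(q)$ that satisfy all $M$ cost constraints. It is a polytope, because its constraints are linear in the variables $\mu_xq(x,s')$.

The rounds are grouped into blocks. A block has a maximal length $n$ and a penalty $\Lambda\in[1,\infty]$.

> **Block$(n,\Lambda)$.** Put $\gamma=4K\bar D/n$, $\eta=\frac12\sqrt{K/(\bar Dn)}$, $\eta'=\sqrt{\bar D/(Kn)}$ and $\mathcal D_t=(1-\gamma)\mathcal K_t+\gamma\nu$.
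>
> In the first round of the block, set $h_t=0$ and $\mu_t=\arg\min_{\mu\in\mathcal D_t}\Phi(\mu,\nu)$.
>
> In every round, query $x_t\sim\mu_t$, put $f_t=r(x_t)/\Lambda+\langle g_t,h_t\rangle$, and update
> $$\mu_{t+1}=\arg\max_{\mu\in\mathcal D_{t+1}}\Big\{\eta f_t\frac{\mu(x_t)}{\mu_t(x_t)}-\Phi(\mu,\mu_t)\Big\},$$
> $$h_{t+1}=\arg\min_{h\in\mathcal H}\Big\{\eta'\langle g_t,h\rangle+\tfrac12\|h-h_t\|_\Sigma^2\Big\}.$$

The *imbalance* of a block is $\psi(\sum g_t)$, where the sum runs over its rounds so far. Put

$$u(n)=25\sqrt{K\bar Dn},\qquad u_0=u(T'),\qquad u=u(\lceil T'/\ell\rceil),\qquad \bar W=2T'.$$

The planner uses the following schedule and halts after $T'$ rounds in total.

1. *Opening block.* Run Block$(T',8)$ until its imbalance is at least $3\ell u$.
2. *Short blocks.* Start with wealth $W_1=2^{-\ell}\bar W$. While $W_j<\bar W$, run Block$(\lceil T'/\ell\rceil,\,4+W_j/(2u))$, ending it early if its imbalance reaches $3u$. If its final imbalance is $\psi_j$, set $W_{j+1}=W_j(1+\psi_j/u)/2$.
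3. *Closing block.* Run Block$(T',\infty)$ for the remaining rounds.

*Controller:* The controller executes *orders* $m\in\mathbb Z_+^{\mathcal X}$ by *scheduled plays*. Within one order, let $k_x$ count the scheduled plays of $x$. The *progress* $\rho(s)$ of a state is the minimum of $k_{(s,a)}/m_{(s,a)}$ over actions with $m_{(s,a)}>0$. It equals $1$ if there is no such action.

> **Fill$(m,\kappa)$.** For each state $z$ in turn, repeat the following while $\rho(z)<1-\kappa$. If the current state has progress below $1$, make a scheduled play of an action that attains the minimum. Otherwise make a trip to $z$.

Steps taken during trips are not scheduled plays. At every moment,

$$\rho(s(x))\,m_x\le k_x\le\rho(s(x))\,m_x+1, \tag{4}$$

and at the end $(1-\kappa)m\le k\le m$. Every trip is followed by a scheduled play.

> **Algorithm 1 (PF-CMDP).** Stop as soon as $T$ steps have been taken.
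>
> 1. Run the pilot and put $\kappa=1/(\bar D^2S^3\iota)$.
> 2. Run the planner. Answer its $j$-th query of $x$ with the outcome of the $j$-th scheduled play of $x$. If that play has not yet occurred in round $t$, first call Fill$(2(N_t-N_{t'}),\kappa)$. Here $t'$ is the round of the previous call, initially $0$. Make one more such call after round $T'$.
> 3. Let $N^{\rm sch}$ count all scheduled plays so far. Put $Y=2N_{T'}-N^{\rm sch}$ and $v=B_{\hat p_{T'}}^\top Y$. Let $y$ attain the minimum in (3), and call Fill$(Y+\lceil y\rceil,0)$.

If $\bar D=\infty$, or $\gamma>1$, or some $\mathcal K_t$ is empty, the agent plays arbitrarily from then on. All computations are linear or convex programs of size polynomial in $S,A,M$. We assume that they are solved exactly.

**Assumption 1.** The program (2) is feasible, $D(p)\le D$, and $T\ge2$ satisfies

$$T\ge D^7S^{15}A^3\iota^{10}. \tag{5}$$

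**Theorem 1.** *Under Assumption 1, for every initial state and every $\beta\in[1/T,1]$, PF-CMDP satisfies*

$$\mathbb E\,\Delta^{(R)}\le C\sqrt{DSAT}+\beta T,\qquad \mathbb E\max_{i}\big(\Delta^{(i)}\big)^+\le C\sqrt{DSAT\log(e/\beta)}.$$

The choice $\beta=T^{-1/2}$ gives reward regret $O(\sqrt{DSAT})$ and cost regrets $O(\sqrt{DSAT\log T})$. Since $D(p)\le T_M$, the structural assumption holds whenever the bound of [1] is finite. Regrets never exceed $2T$, so (5) can be dropped at the price of an additive term that is polynomial in $D,S,A$ and free of $T$.

## V. Proof of Theorem 1

Condition (5) gives $D^4S^6K^2\iota^5\le U$, which absorbs the lower-order terms below. We let the algorithm run to completion, and the regrets refer to its first $T$ steps. The concentration inequality we use is Lemma 9, in the Appendix.

### A. The pilot and the good set

**Lemma 2.** *With probability at least $1-1/T$, the pilot takes $O(U)$ steps and*

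$$\max_x\|\bar p(x,\cdot)-p(x,\cdot)\|_1\le\delta:=\frac1{4DS}.$$

*In that case $\bar D\le2D$ and $\delta\bar DS\le\frac12$, and every trip has conditional expected length at most $2\bar D$.*

*Proof.* We use [3, Theorem 2]. For rewards in $[0,1]$, any initial state and $t>1$, the regret of UCRL2 after $t$ steps is at most $34DS\sqrt{At\log(t/\delta')}$ with probability at least $1-\delta'$.

The indicator of $x$ has optimal gain at least $1/(D+1)\ge1/(2D)$. Put $n_0=\lceil T^{1/3}\rceil$ and $t_0=\lceil4Dn_0+136^2D^4S^2A\iota\rceil\le T$. With probability at least $1-T^{-2}$, the run for $x$ plays it at least

$$\frac{t_0}{2D}-34DS\sqrt{At_0\iota}\ \ge\ \frac{t_0}{4D}\ \ge\ n_0$$

times within $t_0$ steps. By (5), $Kt_0=O(U)$.

By Lemma 9, except with probability $KST^{-5}$, all entries satisfy $|\sqrt{\bar p}-\sqrt p|\le\sqrt{\iota/n_0}$. Cauchy–Schwarz then bounds the $\ell_1$ error of each row by $2\sqrt{S\iota/n_0}$, which is at most $\delta$ by (5).

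If $B_{\bar p}h\le1$, then $B_ph\le1+\delta\,\mathrm{sp}(h)/2$. Lemma 1 gives $\mathrm{sp}(h)\le D(1+\delta\,\mathrm{sp}(h)/2)$, hence $\bar D\le2D$.

During a trip, the $\bar p$-hitting time of the target lies in $[0,\bar D]$. Under $p$ its drift is at most $-1+\delta\bar D/2\le-\frac12$. Optional stopping finishes the proof. ∎

A failed pilot contributes at most $2$ to each expected regret. From now on we condition on a pilot that satisfies Lemma 2.

For each $x$, draw in advance an i.i.d. list $\zeta_{x,1},\zeta_{x,2},\dots$ with law $p(x,\cdot)$. Let the $j$-th scheduled play of $x$ move to $\zeta_{x,j}$, and let trips use independent randomness. This does not change the law of the process. The planner reads each list in order and sees nothing else. Hence, given its own past and $x_t$, the answer $s_t^+$ has law $p(x_t,\cdot)$.

After a call in round $t$ of Step 2,

$$2(1-\kappa)N_t\le N^{\rm sch}\le2N_t. \tag{6}$$

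So the requested answer is then available. Also $0\le Y\le2\kappa N_{T'}$ and $|y|\le\bar D|Y|\le2\bar D\kappa T$. It follows that there are at most $3T$ scheduled plays, and at most $3T$ trips.

Let $\mathcal G_1$ be the event that, for all $x,s'$ and all intervals $I\subset\{1,\dots,3T\}$,

$$\Big|\sqrt{\#\{j\in I:\zeta_{x,j}=s'\}}-\sqrt{|I|\,p(x,s')}\Big|\le\sqrt\iota .$$

Let $\mathcal G_2$ be the event that, for all $x$ and all intervals $I$ of rounds,

$$\Big|\sqrt{\#\{t\in I:x_t=x\}}-\sqrt{\textstyle\sum_{t\in I}\mu_t(x)}\Big|\le\sqrt\iota .$$

By Lemma 9 and a union bound, the good set $\mathcal G=\mathcal G_1\cap\mathcal G_2$ has probability at least $1-1/T$.

The measure $\mu^\star$ is nearly stationary, because $\|B_{\bar p}^\top\mu^\star\|_1\le\delta$. On $\mathcal G_1$ we have $p\in\mathcal C_t$, and so $\mu^\star\in\mathcal K_t$, for all $t$.

We analyze the variant of the algorithm in which $\mathcal K_t$ is replaced by the convex hull of $\mathcal K_t\cup\{\mu^\star\}$. It coincides with the algorithm on $\mathcal G_1$, so the expected regrets differ by at most $4$. In the variant, $\mathcal K_t$ always contains $\mu^\star$, and all its elements are nearly stationary and satisfy the cost constraints. Condition (5) ensures $\gamma\le1$.

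### B. The planner

Define

$$\chi_x(h)=\sum_{s'}p(x,s')\big(h(s')-h(s(x))\big)^2,\qquad \omega_x=\sum_{s'}p(x,s')\,\|e_{s'}-e_{s(x)}\|_{\Sigma^{-1}}^2 .$$

**Lemma 3.** *For every nearly stationary $\mu$ and every $h\in\mathcal H$,*

$$\sum_x\mu_x\Big(\frac1{\nu_x}+\omega_x\Big)\le3K,\qquad\sum_x\mu_x\chi_x(h)\le3\bar D,\qquad\|h\|_\Sigma^2\le3\bar D .$$

*Proof.* The gradient of the design objective at $\nu$ is $w_x=1/\nu_x+\mathrm{tr}(\Sigma^{-1}\Gamma_x)>0$. Since $\nu>0$, the Lagrange conditions read $w=\lambda\mathbf 1-B_{\bar p}h^\nu$ for some $\lambda$ and $h^\nu$. Here $\lambda=\langle\nu,w\rangle\le K+S\le\frac32K$.

Positivity of $w$ gives $B_{\bar p}h^\nu\le\lambda$, so $\mathrm{sp}(h^\nu)\le\lambda\bar D$ by Lemma 1. Therefore

$$\langle\mu,w\rangle=\lambda-\langle B_{\bar p}^\top\mu,h^\nu\rangle\le\tfrac32\lambda\le\tfrac94K.$$

The ridge in $\Sigma$ gives $\|e_{s'}-e_s\|^2_{\Sigma^{-1}}\le2S\bar D$. Hence $\omega_x\le\mathrm{tr}(\Sigma^{-1}\Gamma_x)+\delta S\bar D$, and the first claim follows.

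Put $\tilde h=\bar D-h\in[0,\bar D]^{\mathcal S}$. We have the identity

$$(h(s')-h(s))^2=\tilde h(s')^2-\tilde h(s)^2+2\tilde h(s)\big(h(s')-h(s)\big).$$

Together with $B_{\bar p}h\le1$, it gives $h^\top\Gamma_xh\le(B_{\bar p}\tilde h^2)(x)+2\bar D$. The average of the right side is at most $\frac52\bar D$ under $\mu$, and equals $2\bar D$ under $\nu$. The remaining claims follow from $\chi_x(h)\le h^\top\Gamma_xh+\delta\bar D^2/2$ and $\|h\|_2^2\le S\bar D^2$. ∎

For a block $j$, let $G_j=\sum_t(r^\star-r(x_t))$, summed over its rounds, and let $\psi_j$ be its final imbalance.

**Lemma 4.** *If Block$(n,\Lambda)$ is ended at a stopping time of at most $n$ rounds, then, conditionally on the planner's past,*

$$\mathbb E\big[G_j/\Lambda+\psi_j\big]\le u(n).$$

*Proof.* Let $\mu^\dagger=(1-\gamma)\mu^\star+\gamma\nu$, which belongs to every $\mathcal D_t$. Let $\hat f_t$ be the vector that equals $f_t/\mu_t(x_t)$ at $x_t$ and zero elsewhere. The optimality condition for $\mu_{t+1}$ gives

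$$\eta\langle\mu^\dagger-\mu_t,\hat f_t\rangle\le\Phi(\mu^\dagger,\mu_t)-\Phi(\mu^\dagger,\mu_{t+1})+\max_{\mu\ge0}\big\{\eta\langle\mu-\mu_t,\hat f_t\rangle-\Phi(\mu,\mu_t)\big\}.$$

Only the coordinate $x_t$ contributes to the maximum. Write $\mu(x_t)=(1+\xi)^2\mu_t(x_t)$ and $a=\sqrt{\mu_t(x_t)/\nu_{x_t}}\ge\sqrt\gamma$. The expression in braces becomes $2\eta f_t\xi-(a-\eta f_t)\xi^2$. Since $\eta|f_t|\le2\eta\bar D=\sqrt\gamma/2\le a/2$, it is at most $2\eta^2f_t^2/a$.

By Lemma 3, the conditional mean of this bound is at most

$$2\eta^2\sum_x\sqrt{\mu_t(x)\nu_x}\,\big(2+2\chi_x(h_t)\big)\le2\eta^2\sum_x\frac{\mu_t(x)+\nu_x}{2}\big(2+2\chi_x(h_t)\big)\le16\eta^2\bar D .$$

In the first round of the block,

$$\Phi(\mu^\dagger,\mu_t)\le\Phi(\mu^\dagger,\nu)\le\sum_x\Big(\frac{\mu^\dagger_x}{\nu_x}+1\Big)\le4K.$$

Summing up to the stopping time gives

$$\mathbb E\sum_t\langle\mu^\dagger-\mu_t,\hat f_t\rangle\le\frac{4K}\eta+16\eta\bar Dn=16\sqrt{K\bar Dn}.$$

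Now $\langle\mu_t,\hat f_t\rangle=f_t$. Moreover $B_p^\top\mu^\star=0$ and $|\langle\nu,B_ph_t\rangle|\le\delta\bar D/2\le1$. So the conditional mean of $\langle\mu^\dagger,\hat f_t\rangle$ is

$$\langle\mu^\dagger,\ r/\Lambda+B_ph_t\rangle\ge r^\star/\Lambda-3\gamma.$$

Since $\gamma\le1$, we have $3\gamma n\le6\sqrt{K\bar Dn}$. Thus

$$\mathbb E\Big[G_j/\Lambda-\sum_t\langle g_t,h_t\rangle\Big]\le22\sqrt{K\bar Dn}. \tag{7}$$

The gradient step satisfies, for every $h\in\mathcal H$,

$$\langle g_t,h_t-h\rangle\le\frac{\|h_t-h\|_\Sigma^2-\|h_{t+1}-h\|_\Sigma^2}{2\eta'}+\frac{\eta'}2\|g_t\|^2_{\Sigma^{-1}}.$$

Sum over the block, maximize over $h$, take expectations and use Lemma 3:

$$\mathbb E\Big[\sum_t\langle g_t,h_t\rangle+\psi_j\Big]\le\frac{3\bar D}{2\eta'}+\frac{3\eta'Kn}2=3\sqrt{K\bar Dn}.$$

Adding (7) proves the lemma. ∎

By Lemma 4, the closing block, indexed by $\mathrm{cl}$, satisfies

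$$\mathbb E\,G_{\rm cl}\le\bar W,\qquad\mathbb E\,\psi_{\rm cl}\le3u_0, \tag{8}$$

conditionally on the past. The next lemma uses nothing else about this block or about $\bar W$. Let

$$G=\sum_{t\le T'}(r^\star-r(x_t)),\qquad Q=\sum_{t\le T'}g_t.$$

**Lemma 5.** *There are at most $3\ell$ short blocks, and*

$$\mathbb E[G+4\psi(Q)]\le20u_0+2^{-\ell}\bar W,\qquad\mathbb E\,\psi(Q)\le26\sqrt\ell\,u_0 .$$

*Proof.* Consider the short blocks other than the last one. At most $\ell-1$ of them have full length, and each of these multiplies the wealth by at least $\frac12$. Each of the others has $\psi_j\ge3u$ and at least doubles the wealth. When the last short block starts, the wealth is below $2^\ell W_1$. So there are at most $2\ell-2$ blocks of the second kind, and the number $J$ of short blocks is at most $3\ell$.

One round raises an imbalance by at most $\bar D\le u$. Subadditivity of $\psi$ gives

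$$\mathbb E\psi(Q)\le(3\ell+1)u+3\ell\cdot4u+3u_0.$$

Since $\ell u\le\sqrt{2\ell}\,u_0$, the second bound follows.

For the first bound, let $\mathcal E$ be the event that rounds remain after the opening block, indexed by $0$. On $\mathcal E$ we have $\psi_0\ge3\ell u$. Lemma 4 with $\Lambda=8$ gives

$$\mathbb E[G_0+4\psi_0]\le8u_0-12\ell u\,\mathbb P(\mathcal E).$$

For short block $j$ we have $W_{j+1}-W_j=\frac{W_j}{2u}(\psi_j-u)$. So Lemma 4 with $\Lambda=4+W_j/(2u)$ reads

$$\mathbb E\big[G_j+4\psi_j+W_{j+1}-W_j\mid\text{past}\big]\le4u.$$

The closing block occurs only if $W_{J+1}\ge\bar W$. By (8), it contributes at most $W_{J+1}+12u_0$ in conditional mean. When we add all blocks, the wealth telescopes, and

$$\mathbb E[G+4\psi(Q)]\le8u_0+\mathbb P(\mathcal E)\big(-12\ell u+12\ell u+W_1+12u_0\big).\qquad∎$$

Let $\gamma_t$ be the value of $\gamma$ in round $t$. Each block contributes at most $4K\bar D$ to $\sum_t\gamma_t$. Hence

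$$\sum_t\gamma_t=O(DK\iota). \tag{9}$$

### C. The controller

For $E\subset\mathcal S$, let $F_E(m)=\sum_{x:\,s(x)\in E}m_x\,p(x,E^c)$ be the expected flow out of $E$. Call $m$ *$b$-balanced* if

$$\big|\sqrt{F_E(m)}-\sqrt{F_{E^c}(m)}\big|\le\sqrt b\quad\text{for all }E.$$

**Lemma 6.** *On $\mathcal G$, every order in Step 2 is $b$-balanced with $b=O(DSK\iota^3)$.*

*Proof.* Let the order $m$ cover the interval $I$ of rounds. Write $\mu_t=(1-\gamma_t)\tilde\mu_t+\gamma_t\nu$, where $\tilde\mu_t\in\mathcal M(q_t)$ and $q_t\in\mathcal C_t$. Put

$$\tilde F_E=\sum_{t\in I}(1-\gamma_t)\sum_{x:\,s(x)\in E}\tilde\mu_t(x)\,q_t(x,E^c).$$

Stationarity gives $\tilde F_E=\tilde F_{E^c}$. We pass from $\sqrt{F_E(m/2)}$ to $\sqrt{\tilde F_E}$ in three steps, and bound the square of each change by (1).

- Replacing $m/2$ by $\sum_{t\in I}\mu_t$ costs at most $K\iota$, by $\mathcal G_2$.
- Deleting the terms $\gamma_t\nu$ costs $O(DK\iota)$, by (9).
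- Replacing $p$ by $q_t$ costs at most $4S\iota\sum_{t,x}\mu_t(x)/(N_{t-1}(x)\vee1)$, because both kernels lie in $\mathcal C_t$.

To bound the last sum, let $V_t=\sum_{j\le t}\mu_j(x)$. On $\mathcal G_2$,

$$1+V_t\le2+2N_{t-1}(x)+2\iota\le3\iota\,(N_{t-1}(x)\vee1).$$

Also $\sum_t\mu_t(x)/(1+V_t)\le\log(1+T)\le\iota$. So the third cost is at most $12SK\iota^3$. The same argument applies to $E^c$. ∎

**Lemma 7.** *On $\mathcal G_1$ the following hold for the calls made by the algorithm.*

*(a) If $\kappa>0$ and $m$ is $b$-balanced with $b\ge SK\iota$, then Fill$(m,\kappa)$ makes $O(S^2b/\kappa)$ trips.*

*(b) Fill$(m,0)$ makes at most $S\big(1+\|B_p^\top m\|_1+4\sqrt{SK\iota|m|}\big)$ trips.*

*Proof.* Fix a target $z$ that receives $L\ge1$ trips, and consider the moment just after the last of them. Then $\rho(z)<1-\kappa$. Every trip made so far in this call began at a state of progress $1$.

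Let $E$ contain all states of progress $1$ but not $z$. Let $Z_E$ count the scheduled transitions so far in this call from $E$ to $E^c$, and let $Z_{E^c}$ count those in the opposite direction.

Regard each trip as a single move. No trip leads from $E^c$ to $E$, and at least $L$ trips lead from $E$ to $E^c$. Crossings of the cut alternate in direction, so

$$L\le1+Z_{E^c}-Z_E. \tag{10}$$

The call reads an interval of each list. By $\mathcal G_1$ and (1),

$$\big|\sqrt{Z_E}-\sqrt{F_E(k)}\big|\le\sqrt{SK\iota}, \tag{11}$$

and likewise for $E^c$.

(a) The progress values include $1$ and a value below $1-\kappa$. So two consecutive values $\rho_-<\rho_+$ in $[\rho(z),1]$ differ by at least $\kappa/S$. Take $E=\{s:\rho(s)\ge\rho_+\}$ and $f=\sqrt{F_E(m)}$. By (4),

$$F_E(k)\ge\rho_+f^2,\qquad F_{E^c}(k)\le\rho_-F_{E^c}(m)+K.$$

Balance and (11) then give

$$\sqrt{Z_E}\ge\sqrt{\rho_+}\,f-\sqrt b,\qquad\sqrt{Z_{E^c}}\le\sqrt{\rho_-}\,f+3\sqrt b .$$

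By (10),

$$L\le1+9b+8f\sqrt b-\frac\kappa Sf^2\le1+9b+\frac{16Sb}\kappa.$$

Now sum over the $S$ targets.

(b) Take $E=\{s:\rho(s)=1\}$. Then $F_E(k)=F_E(m)$ and $F_{E^c}(k)\le F_{E^c}(m)$. By (11), each of $Z_E,Z_{E^c}$ is within $2\sqrt{SK\iota|m|}$ of the corresponding flow of $k$. Finally,

$$F_{E^c}(m)-F_E(m)=\langle B_p^\top m,\mathbf 1_E\rangle\le\|B_p^\top m\|_1.$$

Insert these bounds in (10) and sum over the targets. ∎

**Lemma 8.** *The regrets of the real trajectory satisfy*

$$\mathbb E\Delta^{(R)}\le2\,\mathbb E[G+4\psi(Q)]+O(U),\qquad \mathbb E\max_i(\Delta^{(i)})^+\le8\,\mathbb E\psi(Q)+O(U).$$

*Proof.* Let $L_2$ and $L_3$ be the numbers of trips in Steps 2 and 3. Both, as well as $|y|$, are at most $3T$. So the event $\mathcal G^c$ contributes only $O(D)$ to each expectation below.

*Trips in Step 2.* Suppose that a pair $x$ triggers calls in rounds $t_1<t_2$. By (6), $N_{t_2}(x)>\frac32N_{t_1}(x)$. Hence there are at most $K\iota$ calls. On $\mathcal G$, Lemmas 6 and 7(a) give

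$$\bar DL_2=O\big(D\cdot K\iota\cdot S^2\cdot DSK\iota^3\cdot D^2S^3\iota\big)=O(D^4S^6K^2\iota^5)=O(U).$$

*Size of $y$.* On $\mathcal G_1$ we have $\|\hat p_{T'}(x,\cdot)-p(x,\cdot)\|_1\le2\sqrt{S\iota/N_{T'}(x)}$. Since $Y\le2\kappa N_{T'}$, the error $\varepsilon=v-B_p^\top Y$ satisfies $\|\varepsilon\|_1\le4\kappa\sqrt{SK\iota T}$. Thus $\bar DS\|\varepsilon\|_1=O(U)$.

Let $Q'$ be the sum of the displacements $e_{s'}-e_s$ over the scheduled plays of Step 2. It telescopes between trips, so $\psi(-Q')\le\bar D(L_2+1)$. Define

$$\xi=Q-B_p^\top N_{T'},\qquad \xi'=Q'-B_p^\top N^{\rm sch}.$$

These are martingale sums, $\xi$ in the order of the queries and $\xi'$ in the order of the scheduled plays. Every $\mu_t$ is nearly stationary. Orthogonality of the increments, (6) and Lemma 3 therefore give

$$\mathbb E\|\xi\|^2_{\Sigma^{-1}}\le\mathbb E\langle N_{T'},\omega\rangle\le3KT',\qquad \mathbb E\|\xi'\|^2_{\Sigma^{-1}}\le\mathbb E\langle N^{\rm sch},\omega\rangle\le6KT'.$$

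Lemma 3 also gives $\psi(\cdot)\le\sqrt{3\bar D}\,\|\cdot\|_{\Sigma^{-1}}$. Since $v=2Q-2\xi-Q'+\xi'+\varepsilon$, sublinearity yields

$$\mathbb E|y|=\mathbb E\psi(v)\le2\,\mathbb E\psi(Q)+O(U). \tag{12}$$

*Trips in Step 3.* The order $m=Y+\lceil y\rceil$ has $|m|\le4\bar D\kappa T+K$. Since $B_{\bar p}^\top y=-v$, it also has

$$\|B_p^\top m\|_1\le\|\varepsilon\|_1+\delta|y|+2K.$$

The choice of $\kappa$ gives $\bar DS\sqrt{SK\iota\cdot\bar D\kappa T}=\sqrt{\bar DKT}$, and we have $2\bar DS\delta\le1$. Lemma 7(b) therefore shows that $2\bar DL_3\le|y|+O(U)$ on $\mathcal G$.

*Accounting.* Over the complete run, the vector of visit counts equals $2N_{T'}+X$. Here $X\ge0$ consists of $\lceil y\rceil$, the pilot and the trips. By Lemma 2, the trips have total expected length at most $2\bar D\,\mathbb E[L_2+L_3]$. Together with (12), this gives

$$\mathbb E|X|\le2\,\mathbb E|y|+O(U)\le4\,\mathbb E\psi(Q)+O(U).$$

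The run has $2T'+|X|\ge T$ steps, and at most $|X|+1$ of them come after step $T$. So the counts of the first $T$ steps are within $2|X|+1$ of $2N_{T'}$ in $\ell_1$. Consequently,

$$\Delta^{(R)}\le2G+2|X|+2,\qquad \Delta^{(i)}\le2\sum_{t\le T'}\big(c_i(x_t)-c_i^{ub}\big)+2|X|+2 .$$

The elements of $\mathcal K_t$ satisfy the cost constraints. So, for every $i$, the last sum is at most

$$\Big\|N_{T'}-\sum_t\mu_t\Big\|_1+2\sum_t\gamma_t.$$

This quantity does not depend on $i$. By Cauchy–Schwarz and (9), its mean is at most $\sqrt{KT'}+O(DK\iota)=O(U)$. ∎

*Proof of Theorem 1.* Combine Lemmas 5 and 8. We have $u_0=O(U)$, $2\cdot2^{-\ell}\bar W\le\beta T$ and $\ell=O(\log(e/\beta))$. ∎

## VI. Learning with a Margin on the Costs

If the constraints can be met with room to spare, the agent can buy lower cost regrets with reward.

**Assumption 2.** The agent knows a number $\sigma\in(0,1]$ such that some $\mu^0\in\mathcal M(p)$ has $\langle\mu^0,c_i\rangle\le c_i^{ub}-\sigma$ for all $i$.

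### A. Modified PF-CMDP

The agent chooses $d_1,\dots,d_M\in[0,\sigma/2]$ and makes three changes.

1. As in [1], it replaces the thresholds by $\tilde c_i=c_i^{ub}-d_i$.
2. It sets $\bar W=24u_0/\sigma$.
3. It uses Block$(T',24/\sigma)$ as the closing block.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\beta\in[1/T,1]$, the modified algorithm satisfies*

$$\mathbb E\Delta^{(R)}\le CU+\frac{C\beta U+2T\max_id_i}{\sigma},\qquad \mathbb E\Delta^{(i)}\le CU\sqrt{\log(e/\beta)}-d_iT .$$

## VII. Proof of Theorem 2

Let $\tilde r^\star$ be the value of (2) with the thresholds $\tilde c_i$. Mixing $\mu^\star$ with $\mu^0$, with weight $\max_id_i/\sigma$ on $\mu^0$, shows that

$$\tilde r^\star\ge r^\star-2\max_id_i/\sigma.$$

We apply Section V to the tightened problem. Only (8) has to be verified again. Lemma 4 gives

$$\mathbb E\Big[G_{\rm cl}+\frac{24}\sigma\psi_{\rm cl}\Big]\le\frac{24u_0}\sigma=\bar W, \tag{13}$$

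which implies the first half of (8).

For the second half, linear programming duality provides $\lambda\in\mathbb R_+^M$ and $h\in\mathbb R^{\mathcal S}$ with

$$r-\sum_i\lambda_i(c_i-\tilde c_i)+B_ph\le\tilde r^\star\quad\text{on }\mathcal X. \tag{14}$$

Averaging (14) against $\mu^0$ gives $|\lambda|\le4/\sigma$. Hence $B_ph\le2+2|\lambda|\le10/\sigma$, and $\mathrm{sp}(h)\le10D/\sigma$ by Lemma 1. Lemma 2 then gives $B_{\bar p}h\le12/\sigma$. So a translate of $\sigma h/12$ lies in $\mathcal H$.

Sum (14) over the queries of the closing block. In each round, $c_i(x_t)-\tilde c_i$ has conditional mean at most $2\gamma$, and $2\gamma T'=8K\bar D$. Therefore

$$\mathbb E\,G_{\rm cl}\ge-8K\bar D|\lambda|+\mathbb E\Big\langle\sum_tg_t,h\Big\rangle\ge-\frac{32K\bar D+12\,\mathbb E\psi_{\rm cl}}\sigma .$$

With (13), this gives $\mathbb E\psi_{\rm cl}\le2u_0+3K\bar D\le3u_0$, so (8) holds.

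Lemmas 5 and 8 now bound the regrets of the tightened problem by $CU+C\beta U/\sigma$ and $CU\sqrt{\log(e/\beta)}$. Returning to $r^\star$ and $c_i^{ub}$ proves the theorem. ∎

## VIII. Achievable Regret Vectors

Fix $S,A,D,T$, a number $M\ge1$ of costs, and $\sigma\ge0$. Consider all instances that have diameter at most $D$ and margin $\sigma$ in the sense of Assumption 2. Margin $0$ means feasibility.

A vector $(R,V_1,\dots,V_M)$ is *achievable* if one algorithm has $\mathbb E\Delta^{(R)}\le R$ and $\mathbb E\Delta^{(i)}\le V_i$ for all $i$, on every such instance and from every initial state. Put

$$T_\sigma=\min\{T,\ U/\sigma\},\qquad T_0=T.$$

**Theorem 3.** *Let $D\ge10\lceil\log_AS\rceil$, $T\ge DSA$ and $0\le\sigma\le1/16$. Every achievable vector satisfies*

$$R\ge cU,\qquad V_i\ge cU\sqrt{\log(e+T_\sigma/R)}-4\sigma R\quad\text{for every }i.$$

*Proof.* **The processes.** Put $\theta=5/D\le\frac12$. Arrange $S-1$ states as an $A$-ary tree, filled level by level. Its depth $d$ is at most $\lceil\log_AS\rceil\le1/\theta$, and it has at least $S/4$ leaves. The remaining state is the *hub*. The process starts at the root and moves as follows.

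- At an internal node, each action moves to a child, and every child can be chosen.
- A pair $x$ at a leaf moves to the hub with probability $\theta_x\in[\theta/2,\theta]$, and otherwise stays.
- Every action at the hub moves to the root with probability $\theta$, and otherwise stays.

The diameter is at most $2d+3/\theta\le D$. The number $K'$ of leaf pairs is at least $\max\{2,SA/4\}$.

Let $c^\circ$ equal $1$ at leaves, $-1$ at the hub and $0$ elsewhere. Let $N_x$ count the plays of $x$. Let $N$ and $H$ count the steps at leaves and at the hub.

The hub is left no more often than it is entered, so $\theta\,\mathbb EH\le\sum_x\theta_x\mathbb EN_x$. The expected number of steps at internal nodes is at most $d(1+\theta\,\mathbb EH)\le d+\mathbb EN$. Thus $T\le3\,\mathbb EN+d$, and every algorithm has

$$\mathbb EN\ge\frac T4,\qquad\mathbb E\sum_{t\le T}c^\circ(s_t)\ge\sum_x\Big(1-\frac{\theta_x}\theta\Big)\mathbb EN_x. \tag{15}$$

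For $0<\epsilon\le\frac14$, let $p_0$ have $\theta_x=\theta(1-\epsilon)$ at all leaf pairs. Obtain $p_x^+$ and $p_x^-$ by changing the single value $\theta_x$ to $\theta$ and to $\theta(1-\epsilon)^2$, respectively. Write $\mathbb E_0$ and $\mathbb E_x^\pm$ for the corresponding expectations.

Fix a pair $x^\circ$ at the hub, and let $L$ count its plays. For $\varsigma\in[0,\frac12]$, consider the reward and cost

$$r=1-\mathbf 1_{x^\circ},\qquad c_i=\tfrac12c^\circ-\varsigma\mathbf 1_{x^\circ}. \tag{16}$$

All thresholds are $0$. Any cost that is not specified is identically $-1$.

A policy that always returns to one leaf pair, with $\theta_x\ge\theta(1-\epsilon)$, spends a fraction $\phi\ge\frac14$ of its time at the hub. Its average of $\frac12c^\circ$ is at most $\phi\epsilon$, and it is zero if $\theta_x=\theta$.

**Step 1: bounds of order $U$.** Take $\epsilon=\frac1{16}\sqrt{K'/(\theta T)}$. For any algorithm, the relative entropy of the history under $p_0$ with respect to $p_x^+$ is at most $2\theta\epsilon^2\,\mathbb E_0N_x$. By Pinsker's inequality,

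$$\mathbb E_x^+[N-N_x]\ge\mathbb E_0[N-N_x]-T\sqrt{\theta\epsilon^2\,\mathbb E_0N_x}.$$

Averaged over $x$, the right side is at least $T/8-T/16$. By (15), some $x$ has

$$\mathbb E_x^+\sum_tc^\circ(s_t)\ge\frac{\epsilon T}{16}\ge c_1U,\qquad c_1=\frac1{256\sqrt{20}}. \tag{17}$$

First use the reward $-c^\circ$, with all costs equal to $-1$. Under $p_x^+$ we have $r^\star\ge0$, so (17) gives $R\ge c_1U$.

Next use (16) with $\varsigma=4\sigma$. Every $p_x^+$ then has margin $\sigma$ and $r^\star=1$, so $\mathbb E_x^+L\le R$. By (17),

$$V:=V_i+4\sigma R\ge c_1U/2. \tag{18}$$

**Step 2: the logarithm.** If $V>T/64$, the claim follows from $T_\sigma/R\le T/(c_1U)$ and $T\ge U$.

Otherwise take $\epsilon=16V/T$, and use (16) with $\varsigma=4\sigma+\epsilon$. Put $Z=\epsilon T/\varsigma$. Each of $p_0,p_x^+,p_x^-$ has a leaf pair with exit probability at least $\theta(1-\epsilon)$. Using that pair, and always playing $x^\circ$ at the hub, gives margin $\sigma$. Playing $x^\circ$ with probability $\epsilon/\varsigma$ instead is feasible, so $r^\star\ge1-\epsilon/\varsigma$. Under $p_x^+$ we have $r^\star=1$. The guarantee on the reward therefore gives

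$$\mathbb E_x^+L\le R,\qquad\mathbb E_x^-L\le R+Z.$$

Under $p_0$, the guarantee on the cost and (15) give $V\ge\epsilon T/8-\varsigma\,\mathbb E_0L$. That is,

$$\mathbb E_0L\ge Z/16.$$

Consider the product of the likelihood ratios of $p_x^+$ and $p_x^-$ with respect to $p_0$. A play of $x$ that moves to the hub contributes the factor $1$. A play of $x$ that stays contributes

$$\frac{(1-\theta)\big(1-\theta(1-\epsilon)^2\big)}{\big(1-\theta(1-\epsilon)\big)^2}=1-\frac{\theta\epsilon^2}{\big(1-\theta(1-\epsilon)\big)^2}\ge e^{-8\theta\epsilon^2}.$$

By Cauchy–Schwarz,

$$\sqrt{\mathbb E_x^+L\cdot\mathbb E_x^-L}\ \ge\ \mathbb E_0\big[L\,e^{-4\theta\epsilon^2N_x}\big].$$

Average over $x$. Since $\sum_xN_x\le T$ on every path, convexity of the exponential gives

$$\sqrt{R(R+Z)}\ \ge\ \frac Z{16}\,e^{-4\theta\epsilon^2T/K'}.$$

It follows that

$$\frac{8\theta\epsilon^2T}{K'}\ge\log\frac Z{512R}.$$

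Indeed, if $Z\ge R$ we use $R+Z\le2Z$, and otherwise the right side is negative.

By (18), $Z\ge\min\{T/2,\,2V/\sigma\}\ge c_1T_\sigma$. Also $K'T/\theta\ge U^2/20$. Substituting $\epsilon=16V/T$ gives

$$V^2\ge cU^2\log\frac{c_1T_\sigma}{512R}.$$

Together with (18), this yields $V\ge c'U\sqrt{\log(e+T_\sigma/R)}$ for a universal $c'>0$. ∎

For $S=2$, all transition probabilities in this construction are positive, and every policy has hitting times at most $D$. So the factor $\sqrt{\log T}$ is also necessary in the unichain setting of [1].

**Corollary 1.** *Assume (5) and the conditions of Theorem 3. Let $V^\star(R)$ be the infimum of those $V$ for which $(R,V,\dots,V)$ is achievable. No vector with $R<cU$ is achievable, and for $CU\le R\le T$,*

$$cU\sqrt{\log(e+T_\sigma/R)}-4\sigma R\ \le\ V^\star(R)\ \le\ CU\sqrt{\log(e+T_\sigma/R)}-\frac{\sigma R}8 .$$

*Proof.* The lower bounds are Theorem 3.

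If $\sigma\le U/T$, use Theorem 1 with $\beta=R/(2T)$, and note that $\sigma R\le U$.

Otherwise let $C_2$ be the constant of Theorem 2, and suppose $R\ge4C_2U$. Use that theorem with $d_i=\sigma R/(8T)$ and $\beta=\min\{1,\sigma R/(4C_2U)\}\ge1/T$. ∎

Three cases show the shape of the trade-off. In the last two, $\sigma$ lies between a large constant multiple of $U/T$ and a small constant.

| Setting | Reward regret | Cost regret |
|---|---|---|
| No margin, least reward regret | $\Theta(U)$ | $\Theta\big(U\sqrt{\log(T/(DSA))}\big)$ |
| Margin $\sigma$, least reward regret | $\Theta(U)$ | $\Theta\big(U\sqrt{\log(1/\sigma)}\big)$ |
| Margin $\sigma$, budgets met in expectation | $\Theta(U/\sigma)$ | at most $0$ |

## IX. Conclusions and Future Work

For long horizons, the achievable regret vectors of communicating CMDPs are determined here up to universal constants, with or without a margin and for any number of constraints.

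The main limitation is condition (5). We have not optimized it, and we claim no improvement over earlier bounds at shorter horizons. It remains open whether the same trade-off holds for all $T\ge DSA$. Weakly communicating processes, an unknown margin, and the corresponding high-probability trade-off are also left open.

## References

[1] R. Singh, A. Gupta and N. Shroff, "Learning in Markov decision processes under constraints," arXiv:2002.12435.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

[3] T. Jaksch, R. Ortner and P. Auer, "Near-optimal regret bounds for reinforcement learning," *JMLR*, vol. 11, pp. 1563–1600, 2010.

[4] Z. Zhang and X. Ji, "Regret minimization for reinforcement learning by evaluating the optimal bias function," *NeurIPS*, 2019.

[5] V. Boone and Z. Zhang, "Achieving tractable minimax optimal regret in average reward MDPs," *NeurIPS*, 2024.

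[6] G. Zamir, M. Zurek and Y. Chen, "Optimal variance-dependent regret bounds for infinite-horizon MDPs," arXiv:2603.23926.

[7] G. Zamir, V. Boone, M. Zurek and Y. Chen, "Closing the log gap: Minimax-optimal regret for episodic RL," arXiv:2610.40165.

[8] L. Chen, R. Jain and H. Luo, "Learning infinite-horizon average-reward Markov decision processes with constraints," *ICML*, 2022.

[9] D. Provodin, M. Kaptein and M. Pechenizkiy, "Efficient exploration in average-reward constrained reinforcement learning: Achieving near-optimal regret with posterior sampling," *ICML*, 2024.

[10] K. Yu, B. Baek and D. Lee, "Learning weakly communicating average-reward CMDPs: Strong duality and improved regret," arXiv:2605.11586.

[11] K. Yu, S. Bae and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093.

[12] F. E. Stradi, M. Castiglioni, A. Marchesi and N. Gatti, "Learning adversarial MDPs with stochastic hard constraints," arXiv:2403.03672.

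[13] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," *NeurIPS*, 2024.

[14] K. Yu, J. Lee and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480.

[15] W. C. Cheung, "Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards," arXiv:1905.06466.

[16] J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric, "A provably efficient sample collection strategy for reinforcement learning," *NeurIPS*, 2021.

[17] M. Wang, "Primal-dual π learning: Sample complexity and sublinear run time for ergodic Markov decision problems," arXiv:1710.06100.

[18] Y. Jin and A. Sidford, "Efficiently solving MDPs with stochastic mirror descent," *ICML*, 2020.

[19] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

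[20] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *JMLR*, vol. 22, 2021.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[22] Y. Efroni, S. Mannor and M. Pirotta, "Exploration-exploitation in constrained MDPs," arXiv:2003.02189.

[23] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, vol. 12, 1960.

[24] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[25] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, 1996.

## Appendix: An Auxiliary Result

The following is a standard Freedman-type bound, stated on the square-root scale.

**Lemma 9.** *Let $T$ satisfy (5), and let $\xi_1,\dots,\xi_n$ be adapted $\{0,1\}$-valued random variables with $n\le3T$. Put $Z=\sum_j\xi_j$ and $V=\sum_j\mathbb E[\xi_j\mid\mathcal F_{j-1}]$. Then*

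$$\mathbb P\big(|\sqrt Z-\sqrt V|>\sqrt\iota\big)\le T^{-5}.$$

*Proof.* For $|\lambda|\le1$ we have $e^\lambda-1\le\lambda+\lambda^2$. Iterated conditioning therefore gives

$$\mathbb E\exp\big(\lambda(Z-V)-\lambda^2V\big)\le1.$$

Put $a=6\log T=\iota/9$. Apply Markov's inequality to $\lambda=\pm2^{-j}$ for $0\le j\le\lceil\log_2(3T)\rceil$. These are at most $T$ values. So, with probability at least $1-T^{-5}$,

$$|Z-V|\le2^{-j}V+2^ja\quad\text{for all such }j.$$

If $V\le a$, take $j=0$. Then $|\sqrt Z-\sqrt V|\le\sqrt{|Z-V|}\le\sqrt{2a}$.

Otherwise choose $j$ with $\frac12\sqrt{a/V}<2^{-j}\le\sqrt{a/V}$. Then $|Z-V|\le3\sqrt{aV}$, and $|\sqrt Z-\sqrt V|\le|Z-V|/\sqrt V\le3\sqrt a=\sqrt\iota$. ∎
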